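\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,mathtools,enumerate}
\DeclarePairedDelimiter{\norm}{|\!|\!|}{|\!|\!|}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\SOS}{\mathrm{SOS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}

\title{\Large\bf A Universal Semidefinite Norm for Tensor Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many tractable norms have been proposed for denoising structured tensors, each
with its own model and its own signal-to-noise threshold. We show that there is
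essentially a best one. We define the \emph{majorant norm} of degree $D$ on
tensors with $N$ entries by an explicit semidefinite program of size at most
$(N+1)^D$, which refers only to the noise. Take any class of signals that is
closed under scaling and under relabelling of the indices, and any convex
regularizer with a semidefinite representation of size $m\ge N$. The majorant
norm attains the threshold given by the worst-case risk of that regularizer on
that class, up to a factor $m^{4/D}\,\mathrm{poly}(D,\log m)$. Thus one hierarchy
of polynomial-size programs reaches the optimal exponent among semidefinite
regularizers for CP, Tucker, tensor network, sparse and mixed models at once. No
complexity assumption is used. For Tucker rank we compute this exponent at every
order and rank. At intermediate ranks it is better than that of the square norm
and worse than that of the non-convex higher-order SVD.
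\end{abstract}

\section{Introduction}
For low-rank matrices, the nuclear norm is both tractable and statistically
optimal up to constants. Tensors have had no such canonical choice. The proposals
include the overlapped and latent nuclear norms \cite{TSHK,TS}, the square norm
\cite{Mu}, theta norms \cite{RS}, and sum-of-squares relaxations of the tensor
nuclear norm \cite{BM}. Each is built for a particular notion of rank and needs
its own analysis.

Zheng and Tomioka \cite{ZT} compared such estimators by the signal-to-noise ratio
they require. For a rank-one tensor of order $K$ and side $n$, they showed that
the ordinary unfolding succeeds at $n^{K/4}$, as conjectured in \cite{RM} (see
also \cite{HSS}). This is below what the overlapped and latent norms need and,
for odd $K$, below what the square norm needs. Their argument is about the noise:
its Gram matrix is very close to its expectation. They turned this into the
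subspace norm, in which a non-convex spectral step selects the norm from the
data. Their comparison leaves two questions. What is the best that a fixed
tractable norm can do? And is the non-convex step necessary?

We answer both for regularizers that have small semidefinite representations.
This class contains all the fixed norms listed above. The idea is to use every
low-degree symmetric statistic of the noise in the way that \cite{ZT} uses the
Gram matrix. With $G$ a standard Gaussian tensor, we define
\[
 \norm{X}_D=\min\bigl\{\E\,p(G):\ p\text{ invariant},\
 p(g)-\ip{X,g}\text{ is a sum of squares of degree at most }2D\bigr\}.
\]
The variable of the polynomials is the noise. No rank, factorization or signal
model appears in the definition.

The results are as follows.
\smallbreak
\noindent 1. The norm $\norm{\cdot}_D$ competes with every semidefinite
regularizer, on every model that does not depend on how the indices are labelled
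(Theorem~\ref{thm:universal} and Corollary~\ref{cor:denoise}). This includes
models, such as CP rank in general, for which we do not know what the optimal
threshold is.\\
\noindent 2. The reason is a normal form. Any semidefinite relaxation of any set
can be replaced by one that is described by a single low-degree polynomial
(Theorem~\ref{thm:normal}). For a model without symmetry, a nearly optimal
relaxation can therefore be learned from examples by convex optimization
(Corollary~\ref{cor:learn}).\\
\noindent 3. For Tucker rank $R$ we find the optimal semidefinite threshold for
all $K$, $n$ and $R$ (Theorem~\ref{thm:tucker} and Table~\ref{tab}). It can be
polynomially larger than the threshold of the higher-order SVD (HOSVD)
\cite{DDV}. So the non-convex step of \cite{ZT} achieves something that no fixed
semidefinite regularizer of polynomial size can.
\smallbreak

The closest earlier result of this kind is due to Lee, Raghavendra and Steurer
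\cite{LRS}: for worst-case constraint satisfaction, sum-of-squares relaxations
are optimal among polynomial-size semidefinite relaxations. They introduced the
use of entropy to replace a positive semidefinite factor by a low-degree square.
Kothari and Lin \cite{KL} recently obtained exponential lower bounds for such
problems through a lifting theorem that involves a noise operator; see also
\cite{BI,OAI}, and \cite{BR} for linear programs on random instances. Our
Lemma~\ref{lem:sos} is a Gaussian statement in this line of work, which we prove
from scratch and use to build an estimator. For rank-one tensors, lower bounds
against the sum-of-squares hierarchy are in \cite{HKPRSS,PR}. Programs that
impose the moments of a random model appear in \cite{KSS,BMR}. The trade-off
between the size and the Gaussian width of a relaxation was put forward in
\cite{CJ}, and \cite{TGV} studies optimal regularizers with no computational
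constraint. We know of no earlier regularizer that competes with all semidefinite
ones.

\begin{table}[tb]
\centering
\caption{Required squared signal-to-noise ratio $\|X^*\|_F^2/\sigma^2$ for Tucker
rank $R$, ignoring factors $n^{\varepsilon}$. By Theorem~\ref{thm:tucker}, the
bold entries are also lower bounds on the worst-case risk of every
polynomial-size semidefinite regularizer.}
\label{tab}
\smallbreak
\begin{tabular}{c|c|c|c|c|c}
 & Overlapped \cite{TSHK} & Square \cite{Mu} & Majorant norm & HOSVD & Ideal\\
\hline
$K=3$ & $n^2R$ & $n^2R$ & $\boldsymbol{nR^2+n^{3/2}R}$ & $R^3+n^{3/2}R$ & $R^3+nR$\\
$K=4$ & $n^3R$ & $n^2R^2$ & $\boldsymbol{nR^3+n^2R^{3/2}}$ & $R^4+n^2R$ & $R^4+nR$
\end{tabular}
\end{table}

\subsection*{Notation}
Tensors have order $K$ and side $n\ge2$. We identify them with vectors in $\R^N$,
$N=n^K$, with Euclidean norm $\|\cdot\|_F$ and unit ball $\ball$. The mode-$k$
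unfolding is $X_{(k)}$, and $\|\cdot\|$ is the spectral norm of a matrix. We
observe
\[ Y=X^*+\sigma G, \]
where $G$ has independent standard normal entries. A \emph{model} is a nonempty
set $\Sigma\subset\R^N$ closed under multiplication by nonnegative scalars. A
\emph{relabelling} permutes the indices of each mode, with a separate permutation
for each mode. A model is \emph{symmetric} if it is closed under relabellings. A
polynomial on $\R^N$ is \emph{invariant} if it is even and unchanged by
relabellings.

We write $\SOS_D$ for the closed convex cone of sums of squares of polynomials of
degree at most $D$. For a function $F$ on $\R^N$, $\E F$ means $\E F(G)$ and
$\|F\|_q$ is its Gaussian $L^q$ norm, with the Frobenius norm on matrix values.
The noise operator is $T_\tau F(g)=\E F(\tau g+\sqrt{1-\tau^2}\,G)$. The letters
$c,C$ denote positive universal constants, and $c_K,C_K$ depend only on $K$.

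\section{The power of semidefinite regularizers}
\subsection{Risk and width}
A convex set has a \emph{lift of size $m$} if it is an affine image of an affine
section of the cone of positive semidefinite matrices of order at most $m$. A
\emph{semidefinite regularizer of size $m$} is a closed proper convex function
$f$ whose epigraph has such a lift. It defines the estimator
$\prox_f(Y)=\argmin_X\frac12\|Y-X\|_F^2+f(X)$, whose \emph{risk} on a model is
\[
 r(f,\Sigma)=\sigma^{-2}\sup_{X^*\in\Sigma}\E\|\prox_f(X^*+\sigma G)-X^*\|_F^2 .
\]
As in \cite{ZT}, a risk $r$ corresponds to the threshold
$\|X^*\|_F/\sigma\gtrsim\sqrt r$ for small relative error. The function $f$
includes its tuning constant. It may depend on $\Sigma$ and $\sigma$ in any way,
but not on $Y$. It need not be a norm or have any symmetry. We always take
$m\ge N$.

The Gaussian width of a set is $w(\cC)=\E\sup_{x\in\cC}\ip{G,x}$. The
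\emph{semidefinite width} of a model is
\[
 w_m(\Sigma)=\inf\{w(\cC):\ \cC\supset\Sigma\cap\ball,\ \cC\text{ has a lift of size }m\}.
\]
It bounds every threshold from below (the proof is in Appendix~\ref{app:risk}).

\begin{lemma}\label{lem:risk}
Every semidefinite regularizer $f$ of size $m$ satisfies
$w_{3m}(\Sigma)\le2\sqrt{r(f,\Sigma)}$.
\end{lemma}

\subsection{A normal form}
A polynomial $p$ defines the convex set
\[ \cC_p=\{x:\ p-\ip{x,\cdot}\in\SOS_D\}. \]
This set has a lift of size $\binom{N+D}{D}$. It satisfies $w(\cC_p)\le\E p$,
because $\ip{x,g}\le p(g)$ for all $x\in\cC_p$. Sets of this special form turn
out to be nearly as good as arbitrary lifts.

\begin{thm}\label{thm:normal}
Let $\cC\subset\R^N$ be nonempty with a lift of size $m$, and let $D\ge2$. There
is an even polynomial $p\in\SOS_D$ such that $\cC\cap\ball\subset\cC_p$ and
\[ \E p\le C\,L\,(1+w(\cC)),\qquad\text{where } L=L(m,D):=m^{4/D}\log m . \]
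\end{thm}

By duality, a lift gives for each $g$ a positive semidefinite matrix $Q(g)$ that
certifies the value of $\sup_{x\in\cC}\ip{g,x}$. The dependence of $Q$ on $g$ is
arbitrary. The next lemma says that after adding noise to $g$, it is close to a
low-degree sum of squares. The lemma and the theorem are proved in
Appendices~\ref{app:sos} and~\ref{app:normal}.

\begin{lemma}\label{lem:sos}
Let $Q$ be a Borel map from $\R^N$ to the $m\times m$ positive semidefinite
matrices with $\|\tr Q\|_2\le1$. Let $0<\eta\le1/2$, let $d\ge1$ be an integer,
and put $\tau=c\,\eta^{1/(d+1)}/\log(m/\eta)$. There is a symmetric matrix
polynomial $S$ of degree at most $2d$ such that
\[ \|T_\tau Q-S\|_2\le\eta,\qquad \tr(SB)\in\SOS_d\ \text{ for every }B\succeq0 . \]
\end{lemma}

Searching over lifts is a non-convex problem, whereas searching over $p$ is
convex. This gives a global guarantee for the task of learning a semidefinite
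regularizer from examples, which was studied in \cite{SC}.

\begin{coro}\label{cor:learn}
Let $x_1,\dots,x_{M+1}$ be i.i.d.\ from any distribution on $\Sigma\cap\ball$.
Let $\hat p$ minimize $\E p$ over even $p\in\SOS_D$ with $x_1,\dots,x_M\in\cC_p$,
with ties broken by the least $\|p\|_2$. Then
$w(\cC_{\hat p})\le CL(1+w_m(\Sigma))$ for every $m$, and
$x_{M+1}\in\cC_{\hat p}$ with probability at least $1-\binom{N+2D}{2D}/(M+1)$.
\end{coro}
\begin{proof}
The width bound follows from Theorem~\ref{thm:normal}. For the rest we use the
argument of \cite{CC}. Solve the problem with all $M+1$ points. The even
$p\in\SOS_D$ that are strictly better than the solution form a convex set. By
Helly's theorem, some $\binom{N+2D}{2D}$ or fewer of the constraints already
exclude this set. Deleting any other constraint leaves the solution unchanged.
The claim follows by exchangeability.
\end{proof}

\section{Majorant norm for tensors}
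When the model is symmetric, nothing has to be learned. We can average $p$ over
relabellings, and there are so few invariant polynomials that one program can use
all of them.

\subsection{The majorant norm}
\begin{defn}
The majorant norm of degree $D\ge1$ is
\[
 \norm{X}_D=\min\{\E p:\ p\text{ invariant},\ p-\ip{X,\cdot}\in\SOS_D\}.
\]
\end{defn}
Appendix~\ref{app:opt} checks that this is a norm, that
$\norm{X}_D\ge\sqrt{2/\pi}\,\|X\|_F$, and that it is a semidefinite regularizer
of size $(N+1)^D$. Each $X$ may use its own polynomial. Even so, the dual norm of
the noise is bounded independently of $n$ (see Appendix~\ref{app:dual}).

\begin{lemma}\label{lem:dual}
The dual norm satisfies $\E(\norm{G}_D^*)^2\le\kappa^2$, where
$\kappa^2:=20\,(2D)^{K+1}$. Moreover,
$\norm{G}_D^*\le\kappa+\sqrt{\pi\log(1/\delta)}$ with probability at least
$1-\delta$.
\end{lemma}

\subsection{Analysis}
Our main theorem says that the majorant norm computes the semidefinite width of
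every symmetric model, and that its balls are nearly optimal relaxations.

\begin{thm}\label{thm:universal}
For every symmetric model $\Sigma$, every $D\ge2$ and every $m\ge N$,
\[
 \kappa^{-1}\,w_{(N+1)^D}(\Sigma)\ \le\ \sup_{X\in\Sigma\cap\ball}\norm{X}_D\ \le\
 C\,m^{4/D}\log m\,\bigl(1+w_m(\Sigma)\bigr).
\]
\end{thm}
\begin{proof}
Call the middle quantity $A$. The ball $\{X:\norm{X}_D\le A\}$ contains
$\Sigma\cap\ball$ and has a lift of size $(N+1)^D$. Its width is at most
$\kappa A$ by Lemma~\ref{lem:dual}. This is the first inequality.

For the second, let $\cC\supset\Sigma\cap\ball$ have a lift of size $m$, and take
$p$ from Theorem~\ref{thm:normal}. Fix $X\in\Sigma\cap\ball$. For each
relabelling $\pi$ we have $\pi X\in\cC_p$. Substituting $\pi g$ for $g$ shows
that $p(\pi g)-\ip{X,g}\in\SOS_D$. The average of $p(\pi g)$ over $\pi$ is
invariant, is feasible for $X$, and has mean $\E p$. Hence $\norm{X}_D\le\E p$.
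\end{proof}

We now define the estimator. It needs the noise level and no information about
the signal:
\begin{equation}\label{eq:est}
 \hat X(Y)=\argmin_X\ \tfrac12\|Y-X\|_F^2+\lambda\norm{X}_D,\qquad
 \lambda=\sigma\bigl(\kappa+\sqrt{\pi\log(1/\delta)}\bigr).
\end{equation}

\begin{coro}\label{cor:denoise}
Let $D\ge2$. On an event of probability at least $1-\delta$ that depends only on
$G$, the following holds for all $X^*$, all symmetric models $\Sigma$, all
$m\ge N$, all semidefinite regularizers $f$ of size $m$ and finite risk, and all
$X\in\Sigma$:
\[
 \|\hat X-X^*\|_F^2\le\|X-X^*\|_F^2+C\lambda L\bigl(1+\sqrt{r(f,\Sigma)}\bigr)\|X\|_F .
\]
In particular, a signal $X^*\in\Sigma$ is recovered with relative error at most
$\epsilon$ as soon as
$\|X^*\|_F\ge C\lambda L\bigl(1+\sqrt{r(f,\Sigma)}\bigr)/\epsilon^2$.
\end{coro}
\begin{proof}
The event is $\{\sigma\norm{G}_D^*\le\lambda\}$. Comparing the objective at
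$\hat X$ and at $X$, as in \cite{KLT}, gives
\begin{align}
 \|\hat X-X^*\|_F^2&\le\|X-X^*\|_F^2+2\sigma\ip{G,\hat X-X}
   +2\lambda\norm{X}_D-2\lambda\norm{\hat X}_D\notag\\
 &\le\|X-X^*\|_F^2+4\lambda\norm{X}_D.\label{eq:oracle}
\end{align}
Now apply Theorem~\ref{thm:universal} with size $3m$, and Lemma~\ref{lem:risk}.
\end{proof}

Symmetric models include tensors of bounded CP, border, Tucker, slice, tensor
train or tensor ring rank. They also include sparse tensors, block models,
factorizations with sparse or nonnegative factors, and all sums and intersections
of these.

\subsection{Choosing the degree}
Fix $K$. The loss in Corollary~\ref{cor:denoise} is of order
$D^{(K+1)/2}m^{4/D}\log m$. Against regularizers of size $m=n^a$, a constant
degree $D\ge4a/\varepsilon$ gives a program of polynomial size that loses
$O(n^\varepsilon\log n)$. The degree $D=\lceil\log m\rceil$ gives a program of
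quasi-polynomial size that loses a polylogarithmic factor.

Corollary~\ref{cor:denoise} matches thresholds, but its error bound grows with
$\|X^*\|_F$, while the risk of $f$ does not. An approximate projection removes
this growth. Suppose that $\Pi$ maps into $\Sigma$ and satisfies
$\|\Pi(Z)-Z\|_F\le\alpha\operatorname{dist}(Z,\Sigma)$, as truncated HOSVD does
for Tucker rank with $\alpha=\sqrt K$. Let $A$ be the supremum of
$\norm{\cdot}_D$ on $(\Sigma-\Sigma)\cap\ball$, which
Theorem~\ref{thm:universal} controls. Put $X_0=0$ and
\[ X_{t+1}=\Pi\bigl(X_t+\hat X(Y-X_t)\bigr). \]
For $X^*\in\Sigma$, let $e_t=\|X_t-X^*\|_F$ and $e_*=4(1+\alpha)^2\lambda A$.
On the event of Corollary~\ref{cor:denoise}, applying \eqref{eq:oracle} to the
signal $X^*-X_t$ gives $e_{t+1}\le\sqrt{e_*e_t}$. Therefore
$e_t\le e_*(e_0/e_*)^{2^{-t}}$, and the limit $e_*$ does not depend on the signal
strength.

\section{Tensors of low Tucker rank}
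Let $K\ge3$ and $1\le R\le n$. Let $\cT_R$ be the set of tensors whose unfoldings
$X_{(k)}$ all have rank at most $R$. Define
\[
 \rho=\min_{2\le\ell\le K-1}\max\bigl(n^{K-\ell}R^{\ell},\ n^{K/2}R^{\ell/2}\bigr).
\]

\begin{thm}\label{thm:tucker}
\begin{enumerate}[i)]
\item For $D\ge4$ and $X\in\cT_R\cap\ball$, we have
$\norm{X}_D^2\le C\,D\,N^{4/D}\log N\cdot\rho$.
\item For every $m\ge N$, we have
$(1+w_m(\cT_R))^2\ge c_K\,\rho/(\log m)^{K/2+3}$. The same lower bound holds for
$1+r(f,\cT_R)$, for every semidefinite regularizer $f$ of size $m$.
\item Let $\hat P_k$ project onto the top $R$ left singular vectors of $Y_{(k)}$.
For every $X^*\in\cT_R$, the HOSVD estimator satisfies
$\E\|(\hat P_1\otimes\dots\otimes\hat P_K)Y-X^*\|_F^2\le C_K\sigma^2(R^K+n^{K/2}R)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:tucker}. Part~iii) is an elementary extension
of the argument of \cite{ZT} (compare \cite{ZX}), included for contrast.

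For $R=1$ we have $\rho=n^{K/2}$. So the threshold $n^{K/4}$ of \cite{ZT} is the
optimal one for semidefinite regularizers. For larger $R$ the two approaches
separate, because $\rho\ge nR^{K-1}$. When $R\ge n^{K/(2K-2)}$, HOSVD has risk
$O(R^K)$, which is the dimension of the core and hence minimax optimal. Every
polynomial-size semidefinite regularizer is then worse by a factor $n/R$, up to
logarithms.

The proof shows why. HOSVD relies on the noise Gram matrix being almost exactly a
multiple of the identity. A small change in the noise covariance can hide the
signal from that matrix, and a convex relaxation must remain valid for such
inputs too. A similar gap between fragile and robust methods is known for sparse
PCA \cite{dO}.

\section{Conclusion}
Among semidefinite regularizers, the search for a better tensor norm reduces to
evaluating one explicit norm, as far as the exponent of the signal-to-noise
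threshold is concerned. For Tucker rank this evaluation shows that a non-convex
step gives a polynomial gain.

The result has limits. The comparison is with regularizers that are fixed before
the data are seen and whose risk is bounded at all signal strengths. It is not a
comparison with all polynomial-time algorithms. The programs are too large for
practical use. We also do not know whether a single convex regularizer can match
every semidefinite one in risk as well as in threshold, without a projection
step.

\appendix
\section{Details of optimization}\label{app:opt}
Suppose that $p$ is even and $p-\ip{X,\cdot}\in\SOS_D$. Replacing $g$ by $-g$
gives $p+\ip{X,\cdot}\in\SOS_D$. Hence $p\in\SOS_D$ and $p\ge|\ip{X,\cdot}|$, so
that $\E p\ge\sqrt{2/\pi}\,\|X\|_F$. The polynomial $(\|X\|_F^2+\|g\|_F^2)/2$ is
always feasible, and feasible polynomials can be added and scaled. The sets
$\{p\in\SOS_D:\E p\le t\}$ are compact, because $\E p=\|p\|_1$ on them. So the
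minimum is attained and $\norm{\cdot}_D$ is a norm.

Let $v(g)$ be the vector of the $\binom{N+D}{D}\le(N+1)^D$ monomials of degree at
most $D$. Then $\norm{X}_D\le t$ if and only if there is $M\succeq0$ such that
$s(g)=v(g)^\top Mv(g)$ has odd part $-\ip{X,g}$, has an invariant even part, and
has $\E s=t$. These are linear equations in $(M,X,t)$.

Invariance says that monomials in the same orbit have equal coefficients. The
orbit of a monomial of degree $k$ is determined by recording, for each mode,
which of its $k$ factors have the same index. This record is a $K$-tuple of
partitions of a $k$-element set. So the equations are explicit, and the invariant
forms of degree $k\ge1$ span a space of dimension at most $k^{Kk}$.

\section{Proofs}
Write $F^{=k}$, $F^{\le k}$ and $F^{>k}$ for the parts of the Hermite expansion
of $F$ of the indicated degrees, so that $T_\tau F=\sum_k\tau^kF^{=k}$. We use
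Gaussian hypercontractivity \cite{Jan}: $\|T_\tau F\|_b\le\|F\|_a$ when
$1<a\le b$ and $\tau^2\le(a-1)/(b-1)$. It extends to $F$ with values in a Hilbert
space, since $|T_\tau F|\le T_\tau|F|$. For such $F$ it implies
\begin{equation}\label{eq:hc}
 \|F\|_b^2\le\sum_k(b-1)^k\|F^{=k}\|_2^2\qquad(b\ge2).
\end{equation}

\subsection{Proof of Lemma \ref{lem:risk}}\label{app:risk}
By rescaling $f$ we may take $\sigma=1$. Assume that $r=r(f,\Sigma)$ is finite.
Fix $x\in\Sigma\cap\ball$, a point $z$, and a subgradient $W\in\partial f(z)$.
Put $e_t=\prox_f(tx+G)-tx$. Then $\E\|e_t\|_F^2\le r$ and
$G-e_t\in\partial f(tx+e_t)$. Monotonicity of $\partial f$ gives
\[ \ip{G-e_t-W,\ tx+e_t-z}\ge0 . \]
Take expectations, divide by $t$, and let $t\to\infty$. This yields
$\ip{W,x}\le\sqrt r$.

A closed proper convex function is the supremum of its tangent affine functions.
So for a fixed $x_0$ in the domain of $f$ and every $t>0$, the set
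\[ \cC_t=\{x\in\ball:\ f(x_0+tx)\le f(x_0)+t\sqrt r\} \]
contains $\Sigma\cap\ball$. The ball has a lift of size $N+1$, so $\cC_t$ has a
lift of size $m+N+1\le3m$.

To bound its width, let $Z=\prox_f(G)$ and $W=G-Z\in\partial f(Z)$. Since
$0\in\Sigma$, we have $\E\|Z\|_F\le\sqrt r$. Put
$\Delta=f(x_0)-f(Z)-\ip{W,x_0-Z}\ge0$. It is integrable, because $f$ has an
affine minorant and $Z$ and $W$ are Lipschitz in $G$. For $x\in\cC_t$, the
subgradient inequality gives $t\ip{W,x}\le t\sqrt r+\Delta$. Hence
$w(\cC_t)\le2\sqrt r+\E\Delta/t$. Let $t\to\infty$.\qed

\subsection{Proof of Lemma \ref{lem:sos}}\label{app:sos}
We repeatedly smooth $Q$ and subtract a square, keeping the remainder positive
semidefinite. Write $U_t=T_{e^{-t}}$, and set
\[
 \epsilon=\eta^2/4,\qquad I=\lceil\log(m/\epsilon^2)\rceil,\qquad
 J=\lceil\log_{4/3}(1/\epsilon)\rceil,\qquad s=1/(IJ).
\]
Note that $s^{-1/2}\le C\log(m/\eta)$.

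\paragraph{Step 1: removing one square.}
Let $Z$ take positive semidefinite values, with $\|\tr Z\|_2\le1$ and
$a:=\E\tr Z\ge\epsilon$. Put $V_i=U_{is}Z/a$ and $H_i=\E\tr(V_i\log V_i)$. Since
$\E\tr V_i=1$, Jensen's inequality applied to the eigenvalues gives
\[ -\log m\le H_i\le\log\E\tr V_i^2\le\log\epsilon^{-2}. \]
So there is $0\le i<I$ with $H_i-H_{i+1}\le1$.

Let $G,G'$ be standard Gaussian vectors with correlation $e^{-s}$. Put $V=V_i(G)$
and $W=V_{i+1}(G')$, so that $W=\E[V\mid G']$. Almost surely the range of $V$
lies in the range of $W$, and we take logarithms on the ranges. Apply the
inequality $x\log(x/y)\ge2x-2\sqrt{xy}$ to each pair of eigenvalues of $V$ and
$W$, weighted by the squared inner product of their eigenvectors. This gives
\[ \tr V(\log V-\log W)\ge2\tr V-2\tr(V^{1/2}W^{1/2}). \]
Conditioning on $G'$ shows that the left side has mean $H_i-H_{i+1}$. It also
shows, with Cauchy--Schwarz, that
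$\E\tr(V^{1/2}W^{1/2})\le\|U_s(V_i^{1/2})\|_2$. Hence
$\|U_s(V_i^{1/2})\|_2\ge1/2$.

Now put $A=(U_{is}Z)^{1/2}$ and $F=U_sA$. Then $\|A\|_2^2=a$ and
$\|F\|_2^2\ge a/4$. The remainder
\[ Z'=U_{(i+1)s}Z-F^2=U_s(A^2)-(U_sA)^2 \]
is the conditional variance of a symmetric matrix, so it is positive
semidefinite. It satisfies $\E\tr Z'\le3a/4$. It also satisfies
$\|\tr Z'\|_2\le1$, because $Z'\preceq U_{(i+1)s}Z$.

\paragraph{Step 2: iterating.}
Start from $Q$, which has $\E\tr Q\le1$. Apply Step~1 to successive remainders
until the mean trace is at most $\epsilon$. This takes at most $J$ rounds, and
the total smoothing time is at most $IJs=1$. Smoothing for the remaining time, we
obtain
\begin{equation}\label{eq:decomp}
 U_1Q=\sum_jU_{t_j}(F_j^2)+Z,\qquad F_j=U_sA_j,\qquad t_j\ge0 .
\end{equation}
Here $\sum_j\|A_j\|_2^2\le\sum_{j\ge0}(3/4)^j=4$. The function $Z$ is positive
semidefinite, with $\|\tr Z\|_1\le\epsilon$ and $\|\tr Z\|_2\le1$.

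\paragraph{Step 3: lowering the degree.}
Put $\mu=e\tau$ and $z=2s/\mu^2$. If the constant $c$ in $\tau$ is small enough,
then $\mu^2\le1/3$ and $\sqrt{3/z}\le\frac14\eta^{1/(d+1)}$. Applying $T_\mu$ to
\eqref{eq:decomp} gives
\[ T_\tau Q=\sum_jT_{\mu_j}(F_j^2)+T_\mu Z,\qquad\mu_j\le\mu . \]
By hypercontractivity and H\"older's inequality,
$\|T_\mu Z\|_2\le\|\tr Z\|_{4/3}\le\sqrt\epsilon=\eta/2$.

Fix $j$ and put $\Phi(g,g')=F_j\bigl(\mu_jg+(1-\mu_j^2)^{1/2}g'\bigr)$, so that
$T_{\mu_j}(F_j^2)(g)=\E_{g'}\Phi(g,g')^2$. Regard $\Phi$ as a function of $g$
with values in the Hilbert space of square-integrable matrix functions of $g'$.
Its Hermite expansion in $g$ satisfies
\[
 \sum_ky^k\|\Phi^{=k}\|_2^2=\sum_k(1-\mu_j^2+\mu_j^2y)^k\|F_j^{=k}\|_2^2\qquad(y\ge0).
\]
Indeed, for $y\in[0,1]$ both sides are the expected inner product of the values
of $F_j$ at two Gaussian vectors with correlation $1-\mu_j^2+\mu_j^2y$. Both are
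power series in $y$ with nonnegative coefficients, so they agree for all $y\ge0$.

At $y=z$ we have $1-\mu_j^2+\mu_j^2z\le e^{2s}$, while
$\|F_j^{=k}\|_2^2=e^{-2sk}\|A_j^{=k}\|_2^2$. Hence
$\sum_kz^k\|\Phi^{=k}\|_2^2\le\|A_j\|_2^2$. Since $z\ge3$, inequality
\eqref{eq:hc} gives
\[
 \|\Phi\|_4,\ \|\Phi^{\le d}\|_4\le\|A_j\|_2,\qquad
 \|\Phi^{>d}\|_4\le(3/z)^{(d+1)/2}\|A_j\|_2\le\frac{\eta}{16}\|A_j\|_2 .
\]
Define $S_j(g)=\E_{g'}\,\Phi^{\le d}(g,g')^2$. We have
$\Phi^2-(\Phi^{\le d})^2=\Phi\,\Phi^{>d}+\Phi^{>d}\Phi^{\le d}$. Cauchy--Schwarz,
first in $g'$ and then in $g$, gives
$\|T_{\mu_j}(F_j^2)-S_j\|_2\le\frac\eta8\|A_j\|_2^2$. Thus $S=\sum_jS_j$
satisfies $\|T_\tau Q-S\|_2\le\eta$.

Finally, $\tr(S_jB)=\E_{g'}\|B^{1/2}\Phi^{\le d}\|_F^2$ is the squared norm of a
Hilbert-valued polynomial of degree at most $d$. So it lies in $\SOS_d$.\qed

\subsection{Proof of Theorem \ref{thm:normal}}\label{app:normal}
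If $\cC\cap\ball$ is empty, take $p=1$. If it is a single point $x$, take
$p=(1+\ip{x,\cdot}^2)/2$. Otherwise replace $\cC$ by $\cC\cap\ball$ and $m$ by
$3m$. The even $p\in\SOS_D$ obeying the claimed bound form a compact set, and
each condition $x\in\cC_p$ is closed in $p$. So it suffices to treat finitely
many points $x_1,\dots,x_M\in\cC$.

We first take a factorization of the lift \cite{GPT} and rescale it, in the
spirit of \cite{BDP}. Write $\cC=\{\phi(B):B\in\mathcal A,\ B\succeq0\}$, where
$\mathcal A$ is an affine space and $\phi$ is an affine map. By passing to a face
of the cone, we may assume that $\mathcal A$ contains some $B_0\succ0$. Choose
feasible $B_i$ with $\phi(B_i)=x_i$. Let $\bar B$ maximize the determinant on the
convex hull of $B_0,\dots,B_M$. First-order optimality gives
$\tr(\bar B^{-1}B_i)\le m$. After a congruence we may assume that $\bar B$ is the
identity, and then $\|B_i\|_F\le\tr B_i\le m$.

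Let $h(g)=\sup_{x\in\cC}\ip{g,x}$. Slater's condition holds, so for every $g$
there is $Q(g)\succeq0$ with
\begin{equation}\label{eq:slack}
 h(g)-\ip{g,\phi(B)}=\tr(Q(g)B)\qquad\text{for all }B\in\mathcal A .
\end{equation}
Taking $B=\bar B$ shows that $\tr Q(g)\le2\|g\|_F$. The valid pairs $(g,Q)$ form
a closed set with compact fibres, so $Q$ can be chosen Borel.

Apply Lemma~\ref{lem:sos} to $Q/(2\sqrt N)$ with $d=\lfloor D/2\rfloor$ and
$\eta=1/(2m\sqrt N)$, and multiply the resulting $S$ by $2\sqrt N$. Since
$d+1>D/2$ and $N\le m$, we have $1/\tau\le CL$. The matrix polynomial
$\mathcal E=(T_\tau Q-S)^{\le2d}$ has degree at most $D$, and
$\|\mathcal E\|_2\le1/m$.

Apply $T_\tau$ to \eqref{eq:slack} with $B=B_i$ and keep the degrees up to $2d$.
With $u=(T_\tau h)^{\le2d}$, this gives the identity of polynomials
\[ u-\tau\ip{x_i,\cdot}=\tr(SB_i)+\tr(\mathcal EB_i). \]
Define $p_0=\tau^{-1}\bigl(u+\frac12+\frac{m^2}2\|\mathcal E\|_F^2\bigr)$, which
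does not depend on $i$. Then
\[
 \tau\bigl(p_0-\ip{x_i,\cdot}\bigr)=\tr(SB_i)
 +\tfrac12\|m\mathcal E+B_i/m\|_F^2+\tfrac12\bigl(1-\|B_i\|_F^2/m^2\bigr)\in\SOS_D .
\]
Since $\E u=w(\cC)$, we have $\E p_0\le\tau^{-1}(1+w(\cC))$.

To make the polynomial even, put $p(g)=p_0(g)+p_0(-g)+\frac12(1+\ip{x_1,g}^2)$.
Then
\[
 p(g)-p_0(g)=\bigl(p_0(-g)+\ip{x_1,g}\bigr)+\tfrac12(1-\ip{x_1,g})^2\in\SOS_D .
\]
So every $x_i$ lies in $\cC_p$, and $p\in\SOS_D$ as in Appendix~\ref{app:opt}.
Finally, $\E p\le2\,\E p_0+1$.\qed

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}
Put $\theta=(2D)^{-1/2}$. Any $p\in\SOS_D$ equals $|F|^2$ for a vector polynomial
$F$ of degree at most $D$. Hypercontractivity and \eqref{eq:hc} give
\begin{equation}\label{eq:flat}
 \|T_\theta p\|_2\le\|p\|_{1+\theta^2}=\|F\|_{2+1/D}^2\le(1+1/D)^D\,\E p\le e\,\E p .
\end{equation}

Relabellings preserve the Hermite degree. So the invariant polynomials of degree
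at most $2D$ have an orthonormal basis $(q_j)$ in which each $q_j$ has a single
even Hermite degree $k_j$. By Appendix~\ref{app:opt}, at most $(2D)^{Kk}$ of them
have degree $k$. Put
\[ \nu^2=\tfrac12(2D)^{-K},\qquad\Psi^2=\sum_j\nu^{2k_j}q_j^2 . \]
Then $\E\Psi^2\le\sum_{k\text{ even}}2^{-k}=4/3$.

Let $\norm{X}_D\le1$, with optimal polynomial $p$. Apply $T_{\nu\theta}$ to the
inequality $\ip{X,\cdot}\le p$, and expand $T_\theta p$ in the basis $(q_j)$. By
Cauchy--Schwarz and \eqref{eq:flat},
\[ \nu\theta\ip{X,g}\le T_\nu T_\theta p(g)\le\|T_\theta p\|_2\,\Psi(g)\le e\,\Psi(g). \]
The right side does not depend on $X$. Therefore
$\E(\norm{G}_D^*)^2\le\frac83e^2(2D)^{K+1}\le\kappa^2$. The tail bound is
Gaussian concentration, since the dual norm is $\sqrt{\pi/2}$-Lipschitz.\qed

\subsection{Proof of Theorem \ref{thm:tucker}}\label{app:tucker}
Write $a_\ell=n^{K-\ell}R^\ell$ and $b_\ell=n^{K/2}R^{\ell/2}$.

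\paragraph{Part i).}
We combine the centred Gram matrix of \cite{ZT} with the Cauchy--Schwarz step
used for odd orders in \cite{HSS,BM}. For polynomials, write $y\preceq y'$ when
$y'-y\in\SOS_D$. For $y$ of degree at most $D$ and $t>0$ we have
$y\preceq t/2+y^2/(2t)$. This gives the following rule.
\begin{quote}
$(*)$ If $y^2\preceq q$ with $q$ invariant, then $y\preceq q'$ for an invariant
$q'$ with $\E q'=\sqrt{\E q}$.
\end{quote}

Fix $2\le\ell\le K-1$ and split the modes into four groups. The first is mode~1,
indexed by $c$. The next two contain $\lceil(\ell-1)/2\rceil$ and
$\lfloor(\ell-1)/2\rfloor$ modes, and have total dimensions $n_a$ and $n_b$. The
last contains $K-\ell$ modes, indexed by $i$, and has total dimension $n_0$. Thus
\[ n\,n_an_bn_0=N,\qquad n_0\ge n,\qquad n_a\ge n,\qquad n_b\le n_a\le n\,n_b . \]
Let $g_{ic}\in\R^{n_a\times n_b}$ be the slices of $g$, and define
\[
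 \Delta_{cc'}=\sum_i\bigl(g_{ic}\otimes g_{ic'}-\E[G_{ic}\otimes G_{ic'}]\bigr),\qquad
 \Xi_{(\alpha,\beta'),(\alpha',\beta)}=\sum_{c,c'}(\Delta_{cc'})_{\alpha\beta}(\Delta_{cc'})_{\alpha'\beta'} .
\]
The matrix $\Xi$ is symmetric and has order at most $N^2$. Its entries are even
polynomials of degree $4$. A relabelling conjugates it by a permutation matrix.

Let $X\in\cT_R\cap\ball$. Choose rank-$R$ orthogonal projectors $P_k$ with
$P_kX_{(k)}=X_{(k)}$. Let $u$ and $v$ be the vectorized Kronecker products of the
$P_k$ over the second and third groups, so that $\|u\otimes v\|_F^2=R^{\ell-1}$.
Then
\[
 \ip{X,g}^2\preceq\|(P_1\otimes\dots\otimes P_\ell\otimes I)g\|_F^2=a_\ell+\xi,
 \qquad\xi=\sum_{c,c'}(P_1)_{cc'}\,u^\top\Delta_{cc'}v .
\]
Let $\omega$ be the unit vector along $u\otimes v$. Since $\|P_1\|_F^2=R$,
Cauchy--Schwarz gives
\[ \xi^2\preceq R\sum_{c,c'}(u^\top\Delta_{cc'}v)^2=R^\ell\,\omega^\top\Xi\,\omega . \]
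Put $k=\lfloor D/4\rfloor$ and $t=(\E\tr\Xi^{2k})^{1/(2k)}$. The univariate
polynomial $1+y^{2k}-y$ is nonnegative, hence a sum of squares. Also
$\tr\Xi^{2k}-\omega^\top\Xi^{2k}\omega=\|\Xi^k(I-\omega\omega^\top)\|_F^2$.
Therefore
\[ \omega^\top\Xi\,\omega\preceq t+t^{1-2k}\tr\Xi^{2k}, \]
and the right side is invariant with mean $2t$. Two applications of $(*)$ give
\[ \norm{X}_D^2\le a_\ell+\sqrt{2t}\,R^{\ell/2}. \]
It remains to prove that $t\le Ck^2N^{1+1/k}\log^2N$, because $k\ge D/7$ and we
may minimize over $\ell$.

We use the following bound. Consider a matrix that is a sum of Wick products of
$q\le4$ entries of $G$. Suppose that each summation index occurs exactly twice,
either in two factors, or in one factor and in the row or column index. Assign
each factor to the row side or the column side, and call an index \emph{cut} if
its two occurrences are on opposite sides. Let $\varsigma^2$ be the maximum, over
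assignments, of the product of the ranges of the uncut indices. Then the $L^{2k}$
norm of the spectral norm is at most $C(k\log N)^{q/2}\varsigma$.

For the first moment with independent factors, this is
\cite[Theorem~2.4 and Proposition~3.4]{BLNH}. A Wick product is $q^{q/2}$ times
the conditional expectation of the product of independent copies, given their
normalized sum, so Jensen's inequality transfers the bound. Higher moments follow
from the moment comparison for vector-valued Gaussian chaos
\cite[Section~3.2]{PG}.

Up to a permutation of columns, $\Xi=\sum_{c,c'}\Delta_{cc'}\otimes\Delta_{cc'}^\top$.
Wick's formula splits it into three kinds of terms.
\begin{itemize}
\item \emph{No contraction.} The four factors form a cycle through the indices
$i,c,i',c'$. The product of all ranges is $N^2n_a^2n_b^2$. If all factors are on
one side, the cut indices have product $n_a^2n_b^2$. Otherwise the cycle is cut
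at least twice and each factor has one cut matrix index, so the product is at
least $n^2n_b^4\ge n_a^2n_b^2$. Hence $\varsigma\le N$.
\item \emph{One contraction.} Up to permutations, each of the four terms is at
most $n$ times the Kronecker product of a permutation matrix with the centred sum
$\sum_{i,c}G_{ic}\otimes G_{ic}^\top$. For this sum the product of all ranges is
$Nn_an_b$. The cut indices have product $n_an_b$, or at least
$n_0n\,n_b^2\ge n_an_b$. Hence $\varsigma\le\sqrt N$, and $n\sqrt N\le N$.
\item \emph{Two contractions.} Each of the two terms is a permutation matrix
times a number at most $n_0n^2\le N$.
\end{itemize}
Thus $(\E\|\Xi\|^{2k})^{1/(2k)}\le Ck^2N\log^2N$. Since
$\tr\Xi^{2k}\le N^2\|\Xi\|^{2k}$, the bound on $t$ follows.

\paragraph{Part ii).}
We plant a signal that low-degree polynomials cannot see, following the quiet
planting strategy of \cite{BKW}. First note that $\max(a_\ell,b_\ell)\ge\rho$ for
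all $0\le\ell\le K$. This is because $a_0\ge a_1\ge\max(a_2,b_2)$ and
$b_K\ge\max(a_{K-1},b_{K-1})$.

Put $D=\lceil\log m\rceil$ and $\beta^2=c_K\rho/D^{K/2}$, with $c_K$ small. Let
$P_1,\dots,P_K$ be independent uniformly random orthogonal projectors of rank
$R$. Put $P=P_1\otimes\dots\otimes P_K$ and $\bar P_k=P_k-\frac RnI$. For a set
$T$ of modes, let $\bar P_T$ be the Kronecker product with $\bar P_k$ in the
modes of $T$ and $I$ elsewhere. Then
\[
 \frac{\beta^2}{R^K}P=\sum_T\frac{\beta^2}{a_{|T|}}\bar P_T .
 \qquad\text{Define}\qquad
 M=\sum_{T:\ a_{|T|}<\rho}\frac{\beta^2}{a_{|T|}}\bar P_T .
\]
The omitted terms have total spectral norm at most $2^K\beta^2/\rho\le1$. Hence
$I+M\succeq\beta^2R^{-K}P$. Given the projectors, let $Z\sim\mathcal N(0,I+M)$.
Then $PZ\in\cT_R$, and $PZ$ is conditionally Gaussian with second moment at least
$\beta^2$. So $\E\|PZ\|_F\ge\beta/2$.

We claim that
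\begin{equation}\label{eq:lowdeg}
 \E q(Z)\le\sqrt2\,\|q\|_2\qquad\text{for all polynomials }q\text{ of degree at most }2D .
\end{equation}
The odd Hermite components have mean zero at $Z$. Write $q^{=2v}$ as the inner
product of a symmetric tensor $\Gamma$ with the Wick power of $g$ of order $2v$,
so that $\|q^{=2v}\|_2^2=(2v)!\,\|\Gamma\|_F^2$. Let $M'$ be an independent copy
of $M$. Since $((2v-1)!!)^2\le(2v)!$,
\[
 \E q^{=2v}(Z)=(2v-1)!!\,\ip{\Gamma,\E M^{\otimes v}}
 \le\|q^{=2v}\|_2\,\bigl(\E\ip{M,M'}^v\bigr)^{1/2}.
\]
The $\bar P_k$ have trace zero, so
\[
 \ip{M,M'}=\sum_{T:\ a_{|T|}<\rho}\frac{\beta^4\,n^{K-|T|}}{a_{|T|}^2}
 \prod_{k\in T}\ip{\bar P_k,\bar P_k'} .
\]
Each factor $\ip{\bar P_k,\bar P_k'}$ is distributed as $\zeta^2-\E\zeta^2$,
where $\zeta$ is the Frobenius norm of an $R\times R$ corner of a uniform
rotation and $\E\zeta^2=R^2/n$. Concentration on $SO(n)$ \cite[Chapter~5]{Ver}
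gives $\|\zeta-R/\sqrt n\|_{L^v}\le C\sqrt{v/n}$ for all $v\ge1$. So each factor
has $L^v$ norm at most $CvR/n$. The factors are independent, and
$b_{|T|}\ge\rho$ for every $T$ in the sum. For $1\le v\le D$ we obtain
\[
 \|\ip{M,M'}\|_{L^v}\le\sum_{T:\ a_{|T|}<\rho}(Cv)^{|T|}\frac{\beta^4}{b_{|T|}^2}
 \le(2CD)^K\frac{\beta^4}{\rho^2}\le\frac12 .
\]
Summing over $v$ with Cauchy--Schwarz proves \eqref{eq:lowdeg}.

Now let $\cC\supset\cT_R\cap\ball$ have a lift of size $m$, and take $p$ from
Theorem~\ref{thm:normal}. With $\theta=(2D)^{-1/2}$, we have
$T_\theta p(g)\ge\theta\ip{x,g}$ for all $g$ and all $x\in\cT_R\cap\ball$. In
particular, $T_\theta p(Z)\ge\theta\|PZ\|_F$. By \eqref{eq:lowdeg} and
\eqref{eq:flat},
\[ \theta\beta/2\le\E\,T_\theta p(Z)\le\sqrt2\,e\,\E p\le C\log m\,(1+w(\cC)). \]
This is the bound on $w_m$. The bound on the risk follows from
Lemma~\ref{lem:risk}.

\paragraph{Part iii).}
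Take $\sigma=1$. The estimation error is at most
\[
 \sup_{x\in\cT_R\cap\ball}\ip{G,x}+\sum_k\delta_k,\qquad
 \delta_k=\|(I-\hat P_k)X^*_{(k)}\|_F .
\]
The unit-norm elements of $\cT_R$ have $\epsilon$-nets of size
$(C_K/\epsilon)^{R^K+KnR}$ \cite{Mu}. By Dudley's bound and Gaussian
concentration, the supremum has second moment at most $C_K(R^K+nR)$.

Fix $k$, and write $X,G,Y$ for the mode-$k$ unfoldings of the signal, the noise
and the observation. Let $P$ be a rank-$R$ orthogonal projector with $PX=X$, and
let $V$ project onto the row space of $X$. By the choice of $\hat P_k$, we have
$\ip{\hat P_k-P,YY^\top}\ge0$. Expanding this, and using $\tr\hat P_k=\tr P$,
\begin{align*}
 \delta_k^2&\le-2\ip{(I-\hat P_k)X,G}+\ip{\hat P_k-P,\ GG^\top-n^{K-1}I}\\
 &\le2\delta_k\|GV\|_F+2R\,\|GG^\top-n^{K-1}I\| .
\end{align*}
We have $\E\|GV\|_F^2\le nR$ and $\E\|GG^\top-n^{K-1}I\|\le Cn^{K/2}$
\cite[Chapter~4]{Ver}. Hence $\E\delta_k^2\le Cn^{K/2}R$, which completes the
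proof.\qed

\end{document}
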